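\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blk}{blkdiag}
\DeclareMathOperator{\col}{col}

\title{\bf Exact Gain Conditions for Adaptive Topology Identification\\
of Directed Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much feedback the node-centric adaptive protocol of Razaq et al.\ needs in order to identify a directed signed network. We consider $N\ge3$ noise-free scalar agents and put no limit on the amplitude or frequency of the excitation. Let $M$ be the repelling Laplacian plus the diagonal matrix of feedback gains. First, apart from a borderline case, every persistently exciting signal gives convergence if and only if $M$ is diagonally stable. Second, on a strongly connected graph, some signal gives convergence if and only if $\tr M>0$ and no diagonal $D$ with a negative entry satisfies $DM+M^\top D\ge0$. The supremum of the attainable rates is then $\tr M/N^2$. Third, one explicit random signal, which depends only on $N$, almost surely works for all networks with $\min_i m_{ii}>0$, however strong or unstable the coupling. For $\sigma\ge0$ and $\beta>0$, a design fixed in advance can synchronize at rate $\sigma$ and identify at rate $\beta$ all networks with a given diagonal of $M$ if and only if $\sigma+N\beta\le\min_i m_{ii}$. The design attaining this bound uses ever faster pulses and the adaptation gain $e^{2\sigma t}$.
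\end{abstract}

\section{INTRODUCTION}

The collective behavior of a network depends on who influences whom, and this information often has to be recovered while the network is being controlled. A well-established method makes the network and an auxiliary system track each other, and updates estimates of the edge weights from the tracking error \cite{yu2006,zhu2021}. The method requires the agents to disagree, since synchronized agents reveal nothing about diffusive coupling \cite{chen2009}. For this reason the auxiliary system is driven by an exciting signal \cite{zhu2021,restrepo}.

Antagonistic interactions add a second difficulty, because the repelling Laplacian $L$ of a signed graph can make the network unstable \cite{fontan}. Adaptive identification was extended to undirected signed graphs in \cite{sekercioglu}, and to directed ones by Razaq, \c{S}ekercio\u{g}lu, Fontan, Dimarogonas and Altafini \cite{razaq}, who use a node-centric regressor. Their stability condition on the feedback gain is $c>-\lambda_{\min}(\frac12(L+L^\top))$. As this involves the entire unknown network, they also propose $c>2(N-1)$ for weights of magnitude at most one, and a gain that increases adaptively. In each case the analysis rests on a gain that dominates the coupling. Related dominance conditions are customary in decentralized adaptive control \cite{ioannou,narendra,sun}. These conditions are sufficient. They leave open how much gain is needed, and whether stability of the loop $\dot x=-(cI+L)x$ is the true requirement.

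We show that stability of that loop is neither necessary nor sufficient. Allow local gains $c_i$, put $M=\diag(c_i)+L$, and assume $N\ge3$ and no noise. The requirement depends on how the excitation is chosen.
\begin{enumerate}
\item If \emph{every} persistently exciting signal must work, then $M$ must be diagonally stable, apart from a borderline case. Diagonal stability is also sufficient (Theorem~\ref{thm:every}).
\item If the signal may be \emph{tailored to the network}, there are exactly two obstacles, both tested on the strongly connected components. One is a nonpositive trace. The other is a nonincreasing diagonal quadratic form that takes negative values. In their absence we find the supremum of the attainable convergence rates (Theorem~\ref{thm:some}).
\item If \emph{one signal must serve all networks} with given net in-degrees $\ell_{ii}$, the condition is local: $c_i+\ell_{ii}>0$ for each agent. The attainable synchronization and identification rates $\sigma\ge0$ and $\beta>0$ are exactly those with $\sigma+N\beta\le\min_i(c_i+\ell_{ii})$ (Theorem~\ref{thm:universal}).
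\end{enumerate}
In particular, if every agent receives more cooperative than antagonistic weight, the gains $c_i$ can be zero, even when the network is arbitrarily unstable. The inequality in the third item measures the conflict between synchronization and identification for this protocol.

The excitations that we construct may be large and fast. For $\sigma>0$ we also let the adaptation gain grow exponentially. Our impossibility statements concern the protocol of \cite{razaq}, and do not apply to other estimators such as the finite-time method of \cite{wang}.

All three results come from one observation: a common excitation can rotate the error vectors of different nodes independently. Several other ideas are borrowed. That arbitrary rotations of the whole state space can stabilize any linear system of negative trace is shown in \cite{arnold,crauel}. Here only rotations within each node are available, which creates the second obstacle above. Removing couplings by fast random rotations is known in quantum control as random decoupling \cite{viola}. Our way of equalizing singular values follows \cite{bochiviana,bochimorris}; see \cite{sanmartin} for related results on transitive semigroups. The closest necessity results that we know are the instability criterion for slow adaptation in \cite{riedle} and the converse passivity theorems of \cite{khong}. The latter range over all passive systems, whereas we may vary only one signal in a prescribed adaptive law.

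\section{Preliminaries}

\textit{Notation:} We write $|\cdot|$ for the Euclidean norm, the spectral norm, and the size of a finite set. The Frobenius norm is $|\cdot|_F$, the entrywise product is $\circ$, and $K_\sym=\frac12(K+K^\top)$. Inequalities between symmetric matrices refer to definiteness. The vectors $e_i$ form the standard basis, and $\one$ is the vector of ones. The exponent of a function of time is $\chi(f)=\limsup_{t\to\infty}t^{-1}\log|f(t)|$.

\subsection{Signed graphs and diagonal stability}

In a directed signed graph on $\{1,\dots,N\}$, the number $a_{ij}\in\R$, $i\ne j$, is the weight of the edge from $j$ to $i$, and is zero if that edge is absent. The repelling Laplacian $L$ has entries $\ell_{ij}=-a_{ij}$ and $\ell_{ii}=\sum_{j\ne i}a_{ij}$. We call $\ell_{ii}$ the \emph{net in-degree} of $i$. A \emph{component} means a strongly connected component. A suitable ordering of the components makes $L$ block lower triangular. The principal submatrix of $K$ on a component $\cC$ is denoted by $K_\cC$. A matrix is irreducible if the graph of its nonzero off-diagonal entries is strongly connected; this includes all $1\times1$ matrices.

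\begin{definition}
A matrix $K\in\R^{n\times n}$ is \emph{diagonally stable} if $(DK)_\sym>0$ for some diagonal $D>0$. It is \emph{obstructed} if $(DK)_\sym\ge0$ for some diagonal $D$ having at least one negative entry.
\end{definition}

Both properties can be tested with linear matrix inequalities. Let $D$ range over nonnegative diagonal matrices of trace one, and $Y$ over positive semidefinite matrices of trace one. The minimax theorem, applied to $\tr(DKY)$, gives
\begin{equation}\label{eq:h}
h(K):=\max_D\lambda_{\min}\big((DK)_\sym\big)=\min_Y\max_i\,(KY)_{ii}.
\end{equation}
The function $h$ is continuous, and $K$ is diagonally stable exactly when $h(K)>0$. This is the criterion of \cite{barker}. We use it in the following form, where $\cY=\{Y\in\R^{n\times n}:Y\ge0,\ \tr Y\le1\}$.

\begin{lemma}\label{lem:eigen}
If $h(K+\delta I)\le0$ for some $\delta>0$, then $(K\circ Y)r=-\lambda r$ for some $Y\in\cY$, $r\ne0$ and $\lambda>0$.
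\end{lemma}

\begin{proof}
By \eqref{eq:h} there is a nonzero $Z\ge0$ with $(KZ)_{ii}\le-\delta Z_{ii}$ for all $i$. If $Z_{ii}>0$, put $r_i=(-(KZ)_{ii})^{1/2}>0$ and $s_i=1/r_i$. Otherwise row and column $i$ of $Z$ vanish, and we put $r_i=s_i=0$. The nonzero matrix $Z'=\diag(s)Z\diag(s)\ge0$ satisfies $((K\circ Z')r)_i=s_i(KZ)_{ii}=-r_i$. Take $Y=Z'/\tr Z'$.
\end{proof}

\subsection{Persistency of excitation}

A matrix function $\Psi(t)$ is \emph{persistently exciting} (PE) if it is bounded, has a bounded derivative, and satisfies $\int_t^{t+T}\Psi^\top\Psi\,d\tau\ge\mu I$ for some $T,\mu>0$ and all $t\ge0$. The following result is classical.

\begin{lemma}[\cite{morgan}]\label{lem:MN}
If $K_\sym>0$ and $\Psi$ is PE, then the system $\dot y_1=-Ky_1-\Psi(t)y_2$, $\dot y_2=\Psi(t)^\top y_1$ is uniformly exponentially stable.
\end{lemma}

\section{Model and Problem Formulation}

Throughout the paper $N\ge3$. The agents have scalar states and obey
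\[
\dot x=-Lx+u,
\]
where $L$ is constant and unknown. Following \cite{razaq}, let $w_i=\col(a_{ij})_{j\ne i}$, $w=\col(w_i)$, $x_{\Delta i}=\col(x_i-x_j)_{j\ne i}$ and $\Psi(x)=\blk(x_{\Delta i}^\top)$, so that $Lx=\Psi(x)w$. Given an auxiliary trajectory $\hat x$, put $\tilde x=x-\hat x$ and apply
\begin{equation}\label{eq:protocol}
u=-\diag(c_i)\tilde x+\dot{\hat x}+\Psi(\hat x)\hat w,\qquad
\dot{\hat w}=-\gamma(t)\Psi(\hat x)^\top\tilde x .
\end{equation}
The protocol of \cite{razaq} is the case of equal gains $c_i=c$ and adaptation gain $\gamma=1$. There, $\hat x$ is generated by a filter $\dot{\hat x}=-\hat x+\phi$. Every $C^1$ function is a solution of this filter for a suitable $\phi$, so we call $\hat x$ itself the \emph{excitation}. We say that it is PE if $\Psi(\hat x(t))$ is. A smooth periodic excitation whose values span $\R^N$ is PE.

With $\tilde w=w-\hat w$ and $M=[m_{ij}]=\diag(c_i)+L$, the error $\xi=(\tilde x,\tilde w)$ satisfies
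\begin{equation}\label{eq:error}
\dot{\tilde x}=-M\tilde x-\Psi(\hat x)\tilde w,\qquad
\dot{\tilde w}=\gamma(t)\Psi(\hat x)^\top\tilde x .
\end{equation}
We ask for which $M$ the solutions tend to zero for every PE excitation, for some excitation, or for an excitation chosen without knowing the network.

Convergence of $\xi$ means identification and tracking. For the agents to synchronize, the entries of $\hat x$ must also approach each other. This can be arranged by pairing a decaying signal with a growing gain, a device also used in extremum seeking \cite{yilmaz}. If
\begin{equation}\label{eq:scale}
\hat x(t)=e^{-\sigma t}q(t),\qquad \gamma(t)=e^{2\sigma t},
\end{equation}
then substitution shows that
\begin{equation}\label{eq:shift}
\zeta=(e^{\sigma t}\tilde x,\tilde w)\quad\text{solves \eqref{eq:error} with $(M,\hat x,\gamma)$ replaced by $(M-\sigma I,\,q,\,1)$.}
\end{equation}
Results for $\gamma=1$ therefore carry over to \eqref{eq:scale} after a shift of the gains. We take $\gamma=1$ until Section~\ref{sec:universal}.

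\section{Main Results}

We begin by describing the transition matrices that an excitation can produce. We then answer the three questions in order.

\subsection{The excitation rotates the nodes independently}

Collect the errors of node $i$ in a vector $z_i\in\R^N$. Its $i$th entry is $\tilde x_i$, and its $j$th entry, $j\ne i$, is the error in the estimate of $a_{ij}$. Thus $z=\col(z_i)$ is a permutation of $\xi$. For $q\in\R^N$ and $a\perp e_i$ define
\[
\varphi_i(q)=q_i\one-q,\qquad J_i(a)=ae_i^\top-e_ia^\top,\qquad
S(q)=\blk\big(J_i(\varphi_i(q))\big).
\]
The matrix $S(q)$ is skew-symmetric and linear in $q$. For $K\in\R^{n\times n}$ and a list $v=\col(v_1,\dots,v_n)$ of unit vectors in $\R^N$, let
\[
A_K(v)=-\big[k_{ij}v_iv_j^\top\big]_{i,j=1}^n=-\blk(v_i)\,K\,\blk(v_i)^\top .
\]
Then $|A_K(v)|=|K|$ and $\tr A_K(v)=-\tr K$. With $\bar e=\col(e_1,\dots,e_N)$, system \eqref{eq:error} becomes
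\begin{equation}\label{eq:z}
\dot z=\big(S(\hat x)+A_M(\bar e)\big)z .
\end{equation}
Let $G_n$ be the group of block diagonal matrices with $n$ blocks in $SO(N)$. Define $R(t)=\blk(R_i(t))\in G_N$ by $\dot R=S(\hat x)R$, $R(0)=I$. The vector $y=R^\top z$ has the same norm as $z$ and obeys
\begin{equation}\label{eq:y}
\dot y=A_M(v(t))y,\qquad v_i(t)=R_i(t)^\top e_i .
\end{equation}
The $N$ rotations $R_i$ are driven by the same signal. They can nevertheless be assigned separately, because their angular speeds $|\varphi_i(\hat x)|$ differ.

\begin{lemma}\label{lem:lie}
The matrices $S(q)$, $q\in\R^N$, generate the Lie algebra of $G_N$. Consequently, every element of $G_N$ is a finite product of matrices $e^{S(q)}$.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the generated Lie algebra. For $a,b\perp e_i$, direct multiplication gives
\begin{equation}\label{eq:brackets}
[J_i(a),J_i(b)]=ba^\top-ab^\top,\qquad
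\big[[J_i(a),J_i(b)],J_i(a)\big]=J_i\big(|a|^2b-(a^\top b)a\big).
\end{equation}
Choose $p\perp\one$ with pairwise distinct $p_i^2$. Since $N\ge3$, this excludes only finitely many proper subspaces of $\one^\perp$. The numbers $g_i=|\varphi_i(p)|^2=Np_i^2+|p|^2$ are then positive and distinct.

Let $\Pi_i$ be the orthogonal projection onto $\varphi_i(p)^\perp$. Applying the map $X\mapsto[[S(p),X],S(p)]$ repeatedly to $S(q)$, we obtain
\[
\blk\big(g_i^k\,J_i(\Pi_i\varphi_i(q))\big)\in\mathfrak g,\qquad k=1,\dots,N .
\]
The matrix $[g_i^k]$ is invertible, so a linear combination isolates any one block. The map $\varphi_i$ is a linear bijection from $\one^\perp$ to $e_i^\perp$. Hence $\mathfrak g$ contains $J_i(a)$, placed in block $i$ alone, for all $a\in e_i^\perp\cap\varphi_i(p)^\perp$.

Two nonparallel choices of $p$ give two distinct hyperplanes of $e_i^\perp$, and these span $e_i^\perp$. The first identity in \eqref{eq:brackets} supplies the remaining skew-symmetric matrices in block $i$. The last assertion is the standard fact that one-parameter subgroups generate a connected Lie group when their generators generate its Lie algebra \cite{jurdjevic}.
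\end{proof}

This suggests treating the unit vectors in \eqref{eq:y} as free inputs.

\begin{definition}
For $K\in\R^{n\times n}$ and $T\ge0$, let $\cP_T(K)$ be the closure of the set of matrices $gQ$, where $g\in G_n$ and $Q$ is the transition matrix over $[0,T]$ of $\dot y=A_K(v(t))y$ for a piecewise constant $v$.
\end{definition}

The set $\cP_T(K)$ is compact, and its elements satisfy $|P^{\pm1}|\le e^{|K|T}$ and $\det P=e^{-T\tr K}$. The identity $g^\top A_K(v)g=A_K(g^\top v)$ gives
\[
\cP_0(K)=G_n,\qquad \cP_T(K)\cP_{T'}(K)\subset\cP_{T+T'}(K),\qquad \cP_T(K)^{-1}=\cP_T(-K).
\]
The transition matrices of \eqref{eq:z} and the elements of $\cP_T(M)$ are block triangular with respect to the components. The inputs $v_i$ and the rotations can be chosen separately on each component. By compactness, any choice of matrices $P_\cC\in\cP_T(M_\cC)$ therefore occurs as the diagonal blocks of some $P\in\cP_T(M)$.

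\begin{lemma}\label{lem:realize}
Let $T>0$.
\begin{enumerate}
\item[(a)] Every $P\in\cP_T(M)$ is a limit of transition matrices of \eqref{eq:z} over $[0,T]$, produced by smooth excitations that have compact support in $(0,T)$ and whose values span $\R^N$.
\item[(b)] If $Y:[0,T]\to\cY$ is measurable and $r(t)\in\R^n$ solves
\begin{equation}\label{eq:reduced}
\dot r=-(K\circ Y(t))\,r,
\end{equation}
then some $P\in\cP_T(K)$ maps $r(0)\otimes e_1$ to $r(T)\otimes e_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to treat $P=gQ$. Each value of $v$ equals $R^\top\bar e$ for some $R\in G_N$. A pulse $\hat x=\rho(t)q$, where $\rho$ is a smooth bump of integral one, multiplies $R$ on the left by $e^{S(q)}$, however short the pulse is. Between pulses $R$ is constant. By Lemma~\ref{lem:lie}, finitely many pulses make $R(t)^\top\bar e$ equal to the prescribed $v(t)$ outside a set of arbitrarily small measure, and make $R(T)=g$. The coefficient matrix in \eqref{eq:y} always has norm $|M|$. By Gronwall's inequality its transition matrix tends to $Q$ as that measure tends to zero. A final small perturbation of $\hat x$ makes its values span $\R^N$.

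(b) For $\theta\in\R^n$ with $|\theta|\le1$, put $v_i^\pm=\theta_ie_1\pm(1-\theta_i^2)^{1/2}e_2$. Then, for every $r$,
\[
\tfrac12\big(A_K(v^+)+A_K(v^-)\big)(r\otimes e_1)=-\big((K\circ\theta\theta^\top)r\big)\otimes e_1 .
\]
Each $Y\in\cY$ is a convex combination of such matrices $\theta\theta^\top$. By the Lie product formula, $e^{tB}\in\cP_t(K)$ whenever $B$ is a convex combination of matrices $A_K(v)$. This proves the claim for piecewise constant $Y$. The general case follows by $L^1$ approximation and compactness of $\cP_T(K)$.
\end{proof}

\subsection{Convergence for every persistently exciting signal}

\begin{theorem}\label{thm:every}
Consider \eqref{eq:error} with $N\ge3$ and $\gamma=1$.
\begin{enumerate}
\item[(i)] If $M$ is diagonally stable, then \eqref{eq:error} is uniformly exponentially stable for every PE excitation.
\item[(ii)] If $M+\delta I$ fails to be diagonally stable for some $\delta>0$, then there is a smooth periodic PE excitation for which \eqref{eq:error} has an exponentially growing solution.
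\end{enumerate}
For equal gains $c_i=c$, case (i) is $c>c^*$ and case (ii) is $c<c^*$, where $c^*=\inf\{c:\ cI+L\text{ is diagonally stable}\}$.
\end{theorem}

\begin{proof}
(i) Let $(DM)_\sym>0$ with $D=\diag(d_i)>0$. Multiplying each $z_i$ by $\sqrt{d_i}$ preserves the form of \eqref{eq:error} and replaces $M$ by $D^{1/2}MD^{-1/2}$. The symmetric part of this matrix is positive definite, so Lemma~\ref{lem:MN} applies.

(ii) Lemma~\ref{lem:eigen} gives $-(M\circ Y)r=\lambda r$ with $\lambda>0$. By Lemma~\ref{lem:realize}(b), some $P\in\cP_1(M)$ has the eigenvalue $e^\lambda$. The spectral radius is continuous, so Lemma~\ref{lem:realize}(a) gives an excitation on $[0,1]$ whose transition matrix has spectral radius greater than one. Extend it periodically.
\end{proof}

Part (i) is the usual passivity argument with weights, and $D=I$ gives the gain condition of \cite{razaq}. Part (ii) shows that no other Lyapunov function can lower the threshold $c^*$.

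\subsection{Convergence for some signal}

When the excitation may be chosen for the network at hand, the situation is quite different. We first show that, in the absence of an obstruction, the direction of the error can be steered at will.

\begin{lemma}\label{lem:steer}
Let $K\in\R^{n\times n}$ be irreducible and not obstructed. There is $T_0>0$ such that, for all nonzero $a,b\in\R^{nN}$, some $P\in\cP_{T_0}(K)$ maps $a$ to a positive multiple of $b$.
\end{lemma}

\begin{proof}
An element of $G_n$ takes any vector to the form $r\otimes e_1$, where the $r_i$ are the norms of its blocks. The input $Y=0$ keeps $r$ fixed in \eqref{eq:reduced}. This settles the case $n=1$, so let $n\ge2$.

Suppose that $r\ne0$ has a zero entry. By irreducibility there are $i,j$ with $r_i=0$, $r_j\ne0$ and $k_{ij}\ne0$. The input $Y=\frac12(e_i+e_j)(e_i+e_j)^\top$ gives $\dot r_i=-k_{ij}r_j/2\ne0$. Applied for a short time, it increases the number of nonzero entries. By Lemma~\ref{lem:realize}(b), the continuous function
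\[
a\mapsto\max_{P\in\cP_1(K)}\ \frac{\min_i|(Pa)_i|}{\sum_j|(Pa)_j|}
\]
is therefore positive on the unit sphere, where $(Pa)_i$ denotes the $i$th block. The same is true for $-K$. Let $\delta>0$ be a common lower bound, and put $\Delta=\{r:\one^\top r=1,\ r_i\ge\delta\text{ for all }i\}$. Up to positive factors, elements of $\cP_1(K)$ take $a$ to some $r^0\otimes e_1$, and take some $r^1\otimes e_1$ to $b$, with $r^0,r^1\in\Delta$.

It remains to join $r^0$ to $r^1$. After normalization to $\one^\top r=1$, equation \eqref{eq:reduced} reads
\[
\dot r=f(r,Y):=-(K\circ Y)r+\big(\one^\top(K\circ Y)r\big)r\ \in\one^\perp .
\]
We claim that $\max_{Y\in\cY}p^\top f(r,Y)>0$ for all $r\in\Delta$ and all unit vectors $p\perp\one$. Otherwise $\bar p=p-(p^\top r)\one$ satisfies $\bar p^\top(K\circ Y)r\ge0$ for all $Y\ge0$. Since $\bar p\ne0$ and $\bar p^\top r=0$, the matrix $D=\diag(\bar p_i/r_i)$ has a negative entry. For any $\theta\in\R^n$,
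\[
0\le\bar p^\top(K\circ\theta\theta^\top)r=(\theta\circ r)^\top DK\,(\theta\circ r).
\]
The vector $\theta\circ r$ is arbitrary, so $K$ is obstructed. This contradiction proves the claim.

By compactness the maximum in the claim is at least some $\kappa>0$. Hence, for each $r\in\Delta$, the compact convex set $f(r,\cY)$ contains the ball of radius $\kappa$ about the origin of $\one^\perp$. The segment from $r^0$ to $r^1$ lies in $\Delta$ and has length less than $2$. By Filippov's selection lemma, a measurable $Y(t)$ traverses it at constant speed in time $2/\kappa$. Lemma~\ref{lem:realize}(b) completes the proof with $T_0=2+2/\kappa$.
\end{proof}

Steering a single direction is enough to distribute the contraction of volume evenly over all directions.

\begin{lemma}\label{lem:equalize}
Under the assumptions of Lemma~\ref{lem:steer}, for each $\beta<\tr K/(nN)$ there are $T>0$ and $P\in\cP_T(K)$ with $|P|\le e^{-\beta T}$.
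\end{lemma}

\begin{proof}
Let $d=nN$. For an invertible $P$ with singular values $s_1\ge\dots\ge s_d$, the $k$th exterior power has norm $|\Lambda^kP|=s_1\cdots s_k$. Define
\[
F(P)=\sum_{k=1}^{d-1}\log\frac{|\Lambda^kP|}{|\det P|^{k/d}} .
\]
Each term is nonnegative, is subadditive under matrix products, and is at most $d\log(s_1/s_d)$. Fix an index $k$ maximizing $\tau=\log(s_k/s_{k+1})$. Then $F(P)\le d^3\tau$.

Write the singular value decomposition as $P=\sum_js_ja_jb_j^\top$, and put $\alpha=a_1\wedge\dots\wedge a_k$ and $\omega=b_1\wedge\dots\wedge b_k$. Then
\[
\Lambda^kP=|\Lambda^kP|\,(\alpha\omega^\top+E),\qquad |E|=e^{-\tau}.
\]
By Lemma~\ref{lem:steer}, choose $U\in\cP_{T_0}(K)$ with $Ua_1$ parallel to $b_d$. The number $\omega^\top(\Lambda^kU)\alpha=\det[b_i^\top Ua_j]_{i,j\le k}$ is zero, because the first column vanishes. Expanding the product gives
\[
|\Lambda^k(PUP)|\le3e^{-\tau}|\Lambda^kU|\,|\Lambda^kP|^2 .
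\]
Using subadditivity for the other terms of $F$, we obtain
\[
F(PUP)\le(2-d^{-3})F(P)+\kappa,\qquad \kappa=\log3+\max_{\cP_{T_0}(K)}F .
\]
Start with any element of $\cP_1(K)$ and repeat this construction. After $l$ steps we have $P_l\in\cP_{t_l}(K)$ with $t_l\ge2^l$ and $F(P_l)=O((2-d^{-3})^l)$. Hence $F(P_l)/t_l\to0$. The term $k=1$ of $F$ shows that $\log|P_l|\le F(P_l)-t_l\tr K/d$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:some}
Consider \eqref{eq:error} with $N\ge3$ and $\gamma=1$. Let $\cC$ range over the components of the graph, and put
\[
\beta^*=\min_{\cC}\frac{\tr M_\cC}{N|\cC|}.
\]
\begin{enumerate}
\item[(i)] Every initial error can be driven asymptotically to zero by an excitation depending on $M$ and on that error if and only if no $M_\cC$ is obstructed.
\item[(ii)] There is a single excitation, depending on $M$, for which all solutions tend to zero if and only if no $M_\cC$ is obstructed and $\beta^*>0$.
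\item[(iii)] Under the conditions in (ii), for each $\beta\in(0,\beta^*)$ there are a smooth periodic PE excitation and a constant $\kappa$ such that $|\xi(t)|\le\kappa e^{-\beta(t-t_0)}|\xi(t_0)|$ for all solutions and all $t\ge t_0\ge0$. No excitation gives $\chi(\xi)<-\beta^*$ for all solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} Fix $\cC$ and take an initial error supported on $\cC$. A node outside $\cC$ with a path to $\cC$ cannot be reached from $\cC$, so its error stays zero. Thus $z_\cC$ obeys the corresponding diagonal block of \eqref{eq:z}. If $D=\diag(d_i)$ obstructs $M_\cC$, then $V=\sum_{i\in\cC}d_i|z_i|^2$ satisfies
\[
\dot V=-2\tilde x_\cC^\top(DM_\cC)_\sym\tilde x_\cC\le0
\]
for every excitation. A solution starting with $V<0$ cannot tend to zero.

Moreover, for a fixed excitation the transition matrix of $z_\cC$ has determinant $e^{-t\tr M_\cC}$. Its norm is therefore at least $e^{-t\tr M_\cC/(N|\cC|)}$. This proves necessity in (i) and (ii), and the last assertion of (iii).

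\emph{Sufficiency in (ii), and the first assertion of (iii).} Choose $\beta<\beta'<\beta^*$ and apply Lemma~\ref{lem:equalize} with $\beta'$ to each $M_\cC$. For a large common time $T$, take as many copies of the resulting matrix as fit into $[0,T]$, and fill the bounded remainder arbitrarily. This gives $P_\cC\in\cP_T(M_\cC)$ with $|P_\cC|<e^{-\beta T}$ for all $\cC$. By Lemma~\ref{lem:realize}(a), some excitation on $[0,T]$ has a transition matrix whose diagonal blocks obey the same strict bound. This matrix is block triangular, so its spectral radius is less than $e^{-\beta T}$. The periodic extension of the excitation has the required properties.

\emph{Sufficiency in (i).} Let $K=M_\cC$. Since $K$ is not obstructed, $h(-K)<0$. By continuity of $h$ and Lemma~\ref{lem:eigen}, there are $Y\in\cY$, $r\ne0$ and $\lambda>0$ with $(K\circ Y)r=\lambda r$. Steer a given vector $a\ne0$ to a multiple of $r\otimes e_1$ by Lemma~\ref{lem:steer}, and then hold this $Y$. For $T\ge T_0$ we obtain $P\in\cP_T(K)$ with
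\[
|Pa|\le e^{|K|T_0-\lambda(T-T_0)}|a| .
\]
Fix $T$ so that this factor is less than $\frac12$ for every component. By Lemma~\ref{lem:realize}(a), the excitation on $[lT,(l+1)T]$ can be chosen, depending on $z(lT)$, so that for all $\cC$
\[
|z_\cC((l+1)T)|\le\tfrac12|z_\cC(lT)|+e^{|M|T}\sum_{\cC'\text{ before }\cC}|z_{\cC'}(lT)| .
\]
Induction over the components gives $z(lT)\to0$. By \eqref{eq:y}, the norm of $z$ grows by at most $e^{|M|T}$ within each interval.
\end{proof}

For a strongly connected graph with equal gains, $\beta^*>0$ says that $Nc+\sum_{i\ne j}a_{ij}>0$. The obstruction in (i) is valid along every trajectory. It therefore also applies when the excitation is generated by feedback from the errors, as in \cite{razaq,restrepo}.

\begin{remark}
The proofs of Theorems~\ref{thm:every} and~\ref{thm:some} use the special form of $\Psi$ only to obtain independent rotations. Suppose instead that each node has its own freely assignable regressor with $p\ge1$ entries, as in a decentralized adaptive error model with first-order subsystems. Independence of the rotations then follows directly from the first identity in \eqref{eq:brackets}. Both theorems hold for this model too, with the same proofs and with $N$ replaced by $p+1$ in $\beta^*$.
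\end{remark}

\subsection{One signal for all networks}\label{sec:universal}

The excitation in Theorem~\ref{thm:some} depends on the network to be identified. We now remove this dependence.

Fix a smooth function $\rho$ with compact support in $(0,1)$ and integral one. For $\nu=1,2,\dots$, divide $[\nu-1,\nu]$ into $\nu$ equal slots. Number all slots consecutively, and let $t_k$ be the start of slot $k$. Let $\eta_1,\eta_2,\dots$ be independent and uniform on $[-1,1]^N$. If slot $k$ lies in $[\nu-1,\nu]$, define
\begin{equation}\label{eq:q}
q(t)=\nu\,\rho\big(\nu(t-t_k)\big)\,\eta_k,\qquad t\in[t_k,t_k+1/\nu].
\end{equation}
This signal is smooth, and $|q(t)|=O(t)$ and $|\dot q(t)|=O(t^2)$ as $t\to\infty$. The next lemma does not involve the network.

\begin{lemma}\label{lem:decouple}
Let $\dot R=S(q)R$, $R(0)=I$, and $v=R^\top\bar e$. With probability one,
\[
\varepsilon_\nu:=\max_{\nu-1\le t\le\nu}\Big|\int_{\nu-1}^t\Big(v(s)v(s)^\top-\frac1NI\Big)ds\Big|_F\longrightarrow0 .
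\]
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the space of $N^2\times N^2$ matrices whose $N$ diagonal blocks all have trace zero. It is invariant under conjugation by $G_N$ and contains $X_0=\bar e\bar e^\top-I/N$. Put $R^{(k)}=R(t_k)$, so that $R^{(k+1)}=e^{S(\eta_k)}R^{(k)}$. The integral over slot $k$ equals $\nu^{-1}R^{(k)\top}W(\eta_k)R^{(k)}$, where
\[
W(\eta)=\int_0^1e^{-\bar\rho(s)S(\eta)}X_0\,e^{\bar\rho(s)S(\eta)}ds\in\mathcal Z,\qquad \bar\rho(s)=\int_0^s\rho .
\]
Consider the linear map $\mathcal TX=\mathbb E[e^{-S(\eta)}Xe^{S(\eta)}]$ on $\mathcal Z$. Suppose that $\mathcal TX=X$. All the matrices being averaged have the same Frobenius norm as $X$. By strict convexity and continuity, they equal $X$ for every $\eta\in[-1,1]^N$. Differentiating at $\eta=0$ shows that $X$ commutes with every $S(\eta)$. By Lemma~\ref{lem:lie}, it commutes with every block diagonal skew-symmetric matrix. Since $N\ge3$, the off-diagonal blocks of $X$ vanish and its diagonal blocks are scalar. Thus $X=0$, and $I-\mathcal T$ is invertible on $\mathcal Z$.

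Let $H\in\mathcal Z$ solve $H-\mathcal TH=\mathbb EW(\eta)$. The matrices
\[
R^{(k)\top}W(\eta_k)R^{(k)}+R^{(k+1)\top}HR^{(k+1)}-R^{(k)\top}HR^{(k)}
\]
are uniformly bounded martingale differences. Consider their partial sums over the $\nu$ slots in $[\nu-1,\nu]$. By Azuma's inequality, applied to each entry, the probability that one of these sums exceeds $\nu^{2/3}$ in norm is $O(\nu e^{-\kappa\nu^{1/3}})$ for some $\kappa>0$. This is summable in $\nu$. The terms containing $H$ telescope, and an incomplete slot contributes $O(1/\nu)$ to the integral. The Borel--Cantelli lemma gives $\varepsilon_\nu=O(\nu^{-1/3})$ almost surely.
\end{proof}

A \emph{design} is a pair $(\hat x,\gamma)$ of $C^1$ functions of time, fixed in advance, with $\gamma>0$. It \emph{achieves the rates} $(\sigma,\beta)$ on a network if, for all $x(0)$ and $\hat w(0)$,
\[
\chi\big(\max_{i,j}|x_i-x_j|\big)\le-\sigma,\qquad \chi(\tilde w)\le-\beta .
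\]

\begin{theorem}\label{thm:universal}
Consider the protocol \eqref{eq:protocol} with $N\ge3$, and write $m=\min_i(c_i+\ell_{ii})$. Almost every realization $q$ of \eqref{eq:q} has properties (i) and (ii).
\begin{enumerate}
\item[(i)] For every $\sigma\ge0$, every network and all gains with $m>\sigma$, the design \eqref{eq:scale} gives, from every initial condition,
\[
\chi(x)\le-\sigma,\qquad\chi(u)\le-\sigma,\qquad\chi(\tilde w)\le-\frac{m-\sigma}{N}.
\]
\item[(ii)] Given $B,\epsilon>0$, replace $q$ by the periodic extension of its restriction to $[\nu-1,\nu]$, with $\nu$ sufficiently large. There is a constant $\kappa$ such that, whenever $|M-\sigma I|\le B$, the scaled error in \eqref{eq:shift} satisfies
\[
|\zeta(t)|\le\kappa\,e^{-\left(\frac{m-\sigma}{N}-\epsilon\right)(t-t_0)}|\zeta(t_0)|,\qquad t\ge t_0\ge0 .
\]
\end{enumerate}
Conversely, fix the gains $c_i$, the net in-degrees $\ell_{ii}$, and rates $\sigma\ge0$ and $\beta>0$.
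\begin{enumerate}
\item[(iii)] If a design achieves $(\sigma,\beta)$ on all networks with these net in-degrees, then
\begin{equation}\label{eq:tradeoff}
\sigma+N\beta\le m .
\end{equation}
If $\gamma$ is nondecreasing and $\chi(\gamma)<\infty$, then \eqref{eq:tradeoff} follows even if the rates are required only on the strongly connected networks with these net in-degrees.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parts (i) and (ii).} Fix a realization with $\varepsilon_\nu\to0$. First take $\sigma=0$ and any $M$ with $|M|\le B$. Write $A(t)=A_M(v(t))$ and
\[
\bar A=-\frac1N\blk(m_{ii}I_N),\qquad E(t)=\int_{\nu-1}^t(A(s)-\bar A)\,ds .
\]
Block $(i,j)$ of $A-\bar A$ is $-m_{ij}$ times block $(i,j)$ of $vv^\top-I/N$. Hence $|E(t)|\le B\varepsilon_\nu$ on $[\nu-1,\nu]$. Let $Q(t)$ be the transition matrix of \eqref{eq:y} from time $\nu-1$. Variation of constants and integration by parts give
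\[
Q(\nu)-e^{\bar A}=E(\nu)Q(\nu)+\int_{\nu-1}^{\nu}e^{\bar A(\nu-s)}\big(\bar AE(s)-E(s)A(s)\big)Q(s)\,ds .
\]
Since $|A|,|\bar A|\le B$ and $|e^{\bar A}|=e^{-m/N}$, it follows that
\[
|Q(\nu)|\le e^{-m/N}+B(1+2B)e^B\varepsilon_\nu\le e^{-m/N+\epsilon}
\]
for all large $\nu$, uniformly in $|M|\le B$. The transition matrix of \eqref{eq:z} over $[\nu-1,\nu]$ has the same norm as $Q(\nu)$. Over any subinterval its norm is at most $e^B$. Repeating one late interval proves (ii) for $\sigma=0$. For the original signal, $B$ and $\epsilon$ are arbitrary, so $\chi(\xi)\le-m/N$ for every $M$.

For general $\sigma$, apply these conclusions to $M-\sigma I$ and use \eqref{eq:shift}. This proves (ii) and gives $\chi(\zeta)\le-(m-\sigma)/N$. If $m>\sigma$, then $\hat w$ is bounded and $\chi(\tilde x)\le-\sigma$. Since $q$ and $\dot q$ grow polynomially, $\hat x$ and $\dot{\hat x}$ also have exponent at most $-\sigma$. The bounds on $x$ and $u$ follow from $x=\hat x+\tilde x$ and \eqref{eq:protocol}.

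\emph{Part (iii).} With zero initial error we have $x=\hat x$. The hypothesis therefore gives
\begin{equation}\label{eq:phi}
\chi\big(\varphi_j(\hat x)\big)\le-\sigma\quad\text{for all }j .
\end{equation}
Choose $i$ with $m_{ii}=m$. Since $N\ge3$, there is a Laplacian $L_0$ with the prescribed diagonal in which $i$ has no outgoing edge: let each node $j$ receive the weight $\ell_{jj}$ from one node outside $\{i,j\}$. For this network, errors supported on node $i$ remain supported there. They satisfy
\[
\dot{\tilde x}_i=-m\tilde x_i-\hat x_{\Delta i}^\top\tilde w_i,\qquad
\dot{\tilde w}_i=\gamma\,\hat x_{\Delta i}\tilde x_i .
\]
The transition matrix of this system has determinant $e^{-mt}$. Its $N-1$ rows corresponding to $\tilde w_i$ have exponent at most $-\beta$. By \eqref{eq:phi} and variation of constants, its remaining row has exponent at most $-\min\{m,\sigma+\beta\}$. Hadamard's inequality gives
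\[
\min\{m,\sigma+\beta\}+(N-1)\beta\le m .
\]
Since $\beta>0$, the minimum cannot equal $m$. This proves \eqref{eq:tradeoff}.

For the last assertion, \eqref{eq:phi} still holds, so we need only recover $\chi(\tilde w)\le-\beta$ for $L_0$. We use subharmonicity in a parameter, in the manner of Herman \cite{herman}. Let $L_1$ have weights $a_{j,j+1}=1$ and $a_{j,j+2}=-1$, with indices modulo $N$. Then $L_0+sL_1$ has the prescribed diagonal, and it is strongly connected for all but finitely many real $s$.

For $s\in\mathbb C$, let $\Phi_t(s)$ be the map from $\xi(0)$ to $\tilde w(t)$ in \eqref{eq:error} with $L=L_0+sL_1$. It is entire in $s$, so $f_t(s)=t^{-1}\log|\Phi_t(s)|$ is subharmonic. Since $\gamma$ is nondecreasing, $V=|\tilde x|^2+|\tilde w|^2/\gamma$ satisfies $\dot V\le2|M|V$, also for complex $s$. Together with $\chi(\gamma)<\infty$, this gives a constant $\kappa\ge0$ with $f_t(s)\le\kappa$ for $|s|\le1$ and $t\ge1$. By hypothesis, $\limsup_tf_t(s)\le-\beta$ for all but finitely many real $s$.

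For nonreal $s$ with $|s|<1$, let $\omega(s)$ be the harmonic measure at $s$ of the circular arc in the half-disc containing $s$. Then $\omega(s)\to0$ as $s\to0$. Bound $f_t(s)$ by the integral of $f_t$ against harmonic measure on the boundary of that half-disc. Fatou's lemma gives
\[
\limsup_{t\to\infty}f_t(s)\le-\beta+(\kappa+\beta)\,\omega(s).
\]
Finally, $f_t(0)$ is at most the mean of $f_t$ over any small circle about $0$. Applying Fatou's lemma again and shrinking the circle yields $\limsup_tf_t(0)\le-\beta$, as required.
\end{proof}

The design in (i) depends only on $N$ and $\sigma$, and it attains equality in \eqref{eq:tradeoff}. The off-diagonal entries of $M$ affect the transient but not the guaranteed rates. When $\sigma>0$, the states and inputs tend to zero and the estimates tend to the true weights, even if $-M$ has unstable eigenvalues. Stability is then maintained by the adaptation loop, whose effective gain $\gamma|\Psi(\hat x)|^2$ does not tend to zero.

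\section{Numerical Examples}

The values below are obtained by direct calculation, without simulation. In both examples $N=3$, $\gamma=1$, and all gains equal $c$.

\begin{example}
Take the strongly connected network of \cite[Example~1]{razaq}. With $D=\diag(d_1,d_2,d_3)$,
\[
L=\begin{bmatrix}-2&1&1\\1&0&-1\\1&1&-2\end{bmatrix},\qquad
(DM)_\sym=\begin{bmatrix}(c-2)d_1&\frac{d_1+d_2}2&\frac{d_1+d_3}2\\[2pt]
\frac{d_1+d_2}2&c\,d_2&\frac{d_3-d_2}2\\[2pt]
\frac{d_1+d_3}2&\frac{d_3-d_2}2&(c-2)d_3\end{bmatrix}.
\]
The sufficient threshold of \cite{razaq} is about $3.17$. The eigenvalues of $L$ are $0$, $-1$ and $-3$, so $-M$ is Hurwitz exactly when $c>3$.

At $c=3.1$, the choice $D=\diag(5,1,5)$ gives the leading minors $5.5$, $8.05$ and $4.775$. Hence $c^*<3.1$. At $c=3$, suppose that $(DM)_\sym\ge0$. The minor on $\{1,3\}$ forces $d_1=d_3$. Then $(1,0,-1)^\top$ must lie in the kernel, so $d_2=0$. The second row must now vanish, so $D=0$. Thus $h(3I+L)<0$ and $c^*>3$. For $3<c<c^*$, the matrix $-M$ is Hurwitz and yet a periodic PE signal makes the errors diverge.

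By Theorem~\ref{thm:universal}, the signal \eqref{eq:q} works for every $c>2$. For $1<c<2$, semidefiniteness forces $d_1,d_3\le0$ and $(c-2)^2d_1d_3\ge(d_1+d_3)^2/4$. Hence $d_1=d_3=0$, and then $d_2=0$, so $M$ is not obstructed. At $c=2$, the matrix $D=\diag(-1,1,1)$ gives $(DM)_\sym=\diag(0,2,0)$, so $M$ is obstructed. Since $\tr M=3c-4$, some excitation makes all errors converge exactly when
\[
c\in(4/3,\,2)\cup(2,\infty).
\]
In particular, the set of feasible gains need not be an interval.
\end{example}

\begin{example}
The distance from the Hurwitz threshold is unbounded in both directions. For $a>0$, consider
\[
L'=a\begin{bmatrix}0&-1&1\\-1&0&1\\1&-1&0\end{bmatrix},\qquad
L''=a\begin{bmatrix}0&2&-2\\-2&0&2\\-1&1&0\end{bmatrix}.
\]
The eigenvalues of $L'$ are $0$ and $\pm a$, so $-(cI+L')$ is Hurwitz only for $c>a$. The net in-degrees are zero, and the signal \eqref{eq:q} works for all $c>0$ and all $a$.

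The matrix $L''$ is nilpotent, so $-(cI+L'')$ is Hurwitz for every $c>0$. Its principal submatrix on $\{1,3\}$ has eigenvalues $\pm\sqrt2\,a$. Diagonal stability passes to principal submatrices, so $c^*\ge\sqrt2\,a$. For every $c<\sqrt2\,a$, some periodic PE signal destabilizes the protocol.
\end{example}

\section{CONCLUSIONS}

We characterized the gains required by the node-centric protocol for $N\ge3$ noise-free scalar agents and unrestricted excitation. Diagonal stability is the threshold when every PE signal must work. For a tailored signal, the only obstacles are a nonpositive trace and a nonincreasing diagonal quadratic form that takes negative values, on some component. A signal independent of the network needs only $c_i+\ell_{ii}>0$, and the rates that can be guaranteed from the net in-degrees are exactly those satisfying $\sigma+N\beta\le\min_i(c_i+\ell_{ii})$. We did not settle the borderline gain $c=c^*$. The thresholds under a prescribed limit on the amplitude and bandwidth of the excitation, and the effect of measurement noise, also remain to be studied.

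\begin{thebibliography}{99}\small

\bibitem{razaq} M.~A. Razaq, P.~\c{S}ekercio\u{g}lu, A.~Fontan, D.~V. Dimarogonas, and C.~Altafini, ``Topology identification of directed signed networks via repelling Laplacians,'' arXiv:2611.06327, 2026.

\bibitem{yu2006} D.~Yu, M.~Righero, and L.~Kocarev, ``Estimating topology of networks,'' \emph{Phys. Rev. Lett.}, vol.~97, 188701, 2006.

\bibitem{zhu2021} S.~Zhu, J.~Zhou, G.~Chen, and J.-A. Lu, ``A new method for topology identification of complex dynamical networks,'' \emph{IEEE Trans. Cybern.}, vol.~51, no.~4, pp.~2224--2231, 2021.

\bibitem{chen2009} L.~Chen, J.-A. Lu, and C.~K. Tse, ``Synchronization: An obstacle to identification of network topology,'' \emph{IEEE Trans. Circuits Syst. II}, vol.~56, no.~4, pp.~310--314, 2009.

\bibitem{restrepo} E.~Restrepo, N.~Wang, and D.~V. Dimarogonas, ``Simultaneous topology identification and synchronization of directed dynamical networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~11, no.~3, pp.~1491--1501, 2024.

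\bibitem{fontan} A.~Fontan, L.~Wang, Y.~Hong, G.~Shi, and C.~Altafini, ``Multiagent consensus over time-invariant and time-varying signed digraphs via eventual positivity,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~9, pp.~5429--5444, 2023.

\bibitem{sekercioglu} P.~\c{S}ekercio\u{g}lu, N.~Wang, A.~Fontan, and D.~V. Dimarogonas, ``Topology identification of dynamical signed graphs,'' in \emph{Eur. Control Conf.}, 2026, arXiv:2604.09079.

\bibitem{ioannou} P.~A. Ioannou, ``Decentralized adaptive control of interconnected systems,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~4, pp.~291--298, 1986.

\bibitem{narendra} K.~S. Narendra and N.~O. Oleng', ``Exact output tracking in decentralized adaptive control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~2, pp.~390--395, 2002.

\bibitem{sun} Z.~Sun, A.~Rantzer, Z.~Li, and A.~Robertsson, ``Distributed adaptive stabilization,'' arXiv:2105.14004, 2021.

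\bibitem{wang} N.~Wang and D.~V. Dimarogonas, ``Finite-time topology identification for complex dynamical networks,'' in \emph{IEEE Conf. Decis. Control}, 2023, pp.~425--430.

\bibitem{arnold} L.~Arnold, H.~Crauel, and V.~Wihstutz, ``Stabilization of linear systems by noise,'' \emph{SIAM J. Control Optim.}, vol.~21, no.~3, pp.~451--461, 1983.

\bibitem{crauel} H.~Crauel, T.~Damm, and A.~Ilchmann, ``Stabilization of linear systems by rotation,'' \emph{J. Differential Equations}, vol.~234, pp.~412--438, 2007.

\bibitem{viola} L.~Viola and E.~Knill, ``Random decoupling schemes for quantum dynamical control and error suppression,'' \emph{Phys. Rev. Lett.}, vol.~94, 060502, 2005.

\bibitem{bochiviana} J.~Bochi and M.~Viana, ``The Lyapunov exponents of generic volume-preserving and symplectic maps,'' \emph{Ann. of Math.}, vol.~161, pp.~1423--1485, 2005.

\bibitem{bochimorris} J.~Bochi and I.~D. Morris, ``Continuity properties of the lower spectral radius,'' \emph{Proc. London Math. Soc.}, vol.~110, pp.~477--509, 2015.

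\bibitem{sanmartin} L.~San Martin, ``Invariant control sets on flag manifolds,'' \emph{Math. Control Signals Systems}, vol.~6, pp.~41--61, 1993.

\bibitem{riedle} B.~D. Riedle and P.~V. Kokotovi\'c, ``A stability-instability boundary for disturbance-free slow adaptation with unmodeled dynamics,'' \emph{IEEE Trans. Autom. Control}, vol.~30, no.~10, pp.~1027--1030, 1985.

\bibitem{khong} S.~Z. Khong and A.~van der Schaft, ``Converse passivity theorems,'' arXiv:1701.00249, 2017.

\bibitem{barker} G.~P. Barker, A.~Berman, and R.~J. Plemmons, ``Positive diagonal solutions to the Lyapunov equations,'' \emph{Linear Multilinear Algebra}, vol.~5, pp.~249--256, 1978.

\bibitem{morgan} A.~P. Morgan and K.~S. Narendra, ``On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$,'' \emph{SIAM J. Control Optim.}, vol.~15, no.~1, pp.~163--176, 1977.

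\bibitem{yilmaz} C.~T. Yilmaz, M.~Diagne, and M.~Krstic, ``Exponential extremum seeking with unbiased convergence,'' in \emph{IEEE Conf. Decis. Control}, 2023.

\bibitem{jurdjevic} V.~Jurdjevic and H.~J. Sussmann, ``Control systems on Lie groups,'' \emph{J. Differential Equations}, vol.~12, pp.~313--329, 1972.

\bibitem{herman} M.~R. Herman, ``Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2,'' \emph{Comment. Math. Helv.}, vol.~58, pp.~453--502, 1983.

\end{thebibliography}
\end{document}
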